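\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\rng}{[0\,.\,.\,n]}

\title{A Short Proof of Profile Reconstruction from Private Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a histogram of $d$ counts between $0$ and $n$, the \emph{profile} lists the fraction of counts equal to each value. Wu and Pagh (ICML '24) showed how to recover the profile from a histogram with discrete Laplace noise in $O(d+n\log n)$ time, with $\ell_1$, $\ell_2$ and $\ell_\infty$ errors that scale as $1/\sqrt d$. We give a short, self-contained proof of their theorem. The algorithm clips and counts, multiplies by a tridiagonal matrix, and subtracts a threshold. It is deterministic, treats clipped and unclipped inputs alike, and returns one valid profile that serves for all three norms. We also give an elementary proof of their $\Omega(1/\sqrt d)$ lower bound for updatable sketches, without their sensitivity assumption.
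\end{abstract}

\section{Introduction}

The \emph{profile} of a data set records what fraction of the items in the domain occur zero times, once, twice, and so on. It determines every statistic that is unchanged when the items are renamed, such as the number of distinct items or the empirical entropy. When only a private summary of the data is stored, the profile $f$ must be replaced by an estimate $r$, whose quality we measure by $\|r-f\|_p$.

\medskip\noindent{\bf Streaming and central algorithms.}
Small-space profile estimation goes back to \citet{DM02}, and its space complexity was settled by \citet{CIW24}. Under differential privacy \citep{DMNS06} with a trusted curator, the problem has been studied, for several error measures, by \citet{Hay09}, \citet{Suresh19} and \citet{Man22}, among others.

\medskip\noindent{\bf Differentially private sketches.}
\citet{DNPRY10} proposed to store a noisy histogram, which is easy to update, and to recover the profile from it by linear programming. \citet{WP24} gave a near-linear time algorithm for discrete Laplace noise and bounded its error in three norms. Their proof truncates the noise, embeds the problem in a circulant system, bounds the norms of its inverse, and then repairs the solution in several phases.

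\medskip\noindent{\bf Debiasing discrete Laplace noise.}
\citet{GKKM22} found a closed-form unbiased estimator for threshold functions of a noisy count and used it to estimate sorted histograms. The work closest to ours is that of \citet{HIPS26}. They debias general functions of an unclipped count with a three-term formula, bound its mean square error, and point out that it simplifies profile estimation. The finite form of this formula is older. It is the tridiagonal inverse of the matrix of \citet{KMS53}, which \citet{GS10} related to the clipped mechanism by rescaling the two end columns; see also \citet{EP25}.

\subsection{Our contributions}

We prove the main theorem of \citet[Theorem 1.1]{WP24} in the following explicit form. Throughout, $\kappa \doteq (e^\eps+1)/(e^\eps-1)$, and $\tilde f[t]$ is the fraction of noisy counts equal to $t$.

\begin{theorem}\label{thm:upper}
Let $n,d\ge1$ and $\eps>0$. Let $\tilde h$ be the output of the $\eps$-DP discrete Laplace mechanism, clipped or not, on a histogram $h\in\rng^d$ with profile $f$. There is a deterministic algorithm that, given $\tilde h$, returns a probability vector $r$ in $O(d+n\log n)$ time. For every $\eta\in(0,1)$, each of the following holds with probability at least $1-\eta$, where $L\doteq\ln\frac{2(n+1)}{\eta}$:
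\begin{align}
\|r-f\|_1&\le 2\kappa^2\left(\frac{\sum_{t=0}^n\sqrt{\E\tilde f[t]}}{\sqrt d}+\sqrt{\frac{2\ln(1/\eta)}{d}}\right),\label{eq:l1}\\
\|r-f\|_2&\le 2\kappa^2\left(\frac1{\sqrt d}+\sqrt{\frac{2\ln(1/\eta)}{d}}\right),\label{eq:l2}\\
\|r-f\|_\infty&\le 2\kappa^2\left(\sqrt{\frac{2L}{\kappa d}}+\frac{2L}{3d}\right).\label{eq:linf}
\end{align}
\end{theorem}

The original statement has a truncation radius $B$, assumes $n\ge B$, and takes the sum in \eqref{eq:l1} over the larger range $-B\le t\le n+B$. We need no such parameter. For $\eta\le1/2$ we have $1=O(\ln(1/\eta))$ and $L\le3\ln(n/\eta)$, so \eqref{eq:l1}--\eqref{eq:linf} give the three original bounds. Section~\ref{sec:compare} explains why the original statement must be read with $\eta$ bounded away from $1$.

We also reprove the accompanying lower bound \citep[Theorem 1.2]{WP24}.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, let $\cA:\rng^d\to\cY$ be $\eps$-DP and updatable, and let $\cR:\cY\to[0,1]^{n+1}$ be any algorithm. Some histogram $h\in\{0,1,2\}^d$, with profile $f$, satisfies
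\[
\E\,\|f-\cR(\cA(h))\|_\infty\ \ge\ \frac{1}{2(1+e^\eps)\sqrt{3d}}.
\]
\end{theorem}

This is the original bound $\Omega(e^{-c\eps}/\sqrt d)$ with $c=1$. The earlier proof needs $n\ge4$, assumes that $\cR\circ\cA$ has small sensitivity, and relies on the two-party lower bound of \citet{HMST22}. Ours uses only the second and fourth moments of a sum of random signs.

\subsection{Technical overview}

We avoid the unbounded range of the noise by always clipping the counts to $\rng$. The mass that piles up at an endpoint is a geometric series, so multiplying the two end bins by $1-e^{-\eps}$ undoes the pile-up exactly in expectation. The resulting vector $g$ has mean $Af$, where $A$ is a matrix with a tridiagonal inverse. We compute $u=A^{-1}g$ and round it to a probability vector $r$. The analysis is then the single chain
\begin{equation}\label{eq:chain}
\|r-f\|_p\ \le\ 2\,\|u-f\|_p\ =\ 2\,\|A^{-1}(g-\E g)\|_p\ \le\ 2\kappa^2\,\|g-\E g\|_p .
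\end{equation}
The first inequality holds because one thresholding step finds a nearest probability vector in every $\ell_p$ norm at once. The second is the triangle inequality over three diagonals. Finally, $g$ is an average of independent vectors, so it concentrates.

For the lower bound, we sketch a random binary histogram and resample it conditioned on the sketch. Privacy forces the two copies to differ in many places. A random update then separates their profiles by about $1/\sqrt d$, while the sketch cannot tell which copy is the real one.

\section{Problem Description}

A \emph{histogram} is a vector $h\in\rng^d$, where $\rng=\{0,\dots,n\}$ and $h[\ell]$ counts the occurrences of item $\ell$. Its \emph{profile} is the probability vector
\[
f[t]\doteq\tfrac1d\,|\{\ell:h[\ell]=t\}|,\qquad t\in\rng.
\]

\paragraph{Discrete Laplace Mechanism.}
Put $q\doteq e^{-\eps}$, so that $\kappa=(1+q)/(1-q)$. The mechanism of \citet{GRS09} releases $\tilde h[\ell]=h[\ell]+Z_\ell$, where the $Z_\ell$ are independent and
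\[
\Pr[Z_\ell=z]=q^{|z|}/\kappa,\qquad z\in\mathbb Z.
\]
Its \emph{clipped} version moves each released value to the nearest point of $\rng$. Both versions are private in the following sense.

\begin{definition}[Differential Privacy]
An algorithm $\cA$ is $\eps$-DP if $\Pr[\cA(h)\in E]\le e^\eps\Pr[\cA(h')\in E]$ for all events $E$ and all histograms with $\|h-h'\|_1\le1$.
\end{definition}

From now on, $\tilde f$ refers to the unclipped values $h[\ell]+Z_\ell$. Clipping can only increase $\tilde f[t]$ for $t\in\rng$, so \eqref{eq:l1} remains true if $\tilde f$ is computed from the clipped values. As in earlier work, arithmetic on real numbers has unit cost.

\section{Preliminaries}

We use two textbook inequalities; see \citet{BLM13}.

\begin{fact}[McDiarmid's Inequality]\label{fact:mcd}
Let $\Phi$ be a real function of $d$ independent random variables that changes by at most $b$ when one variable is changed. For $\eta\in(0,1)$, with probability at least $1-\eta$ we have $\Phi\le\E\Phi+b\sqrt{d\ln(1/\eta)/2}$.
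\end{fact}

\begin{fact}[Bernstein's Inequality]\label{fact:bern}
Let $S$ be a sum of independent $[0,1]$-valued random variables with $\Var S\le V$. For $L>0$, with probability at least $1-2e^{-L}$ we have $|S-\E S|\le\sqrt{2VL}+2L/3$.
\end{fact}

\section{Near-linear Time Algorithm}

This section proves Theorem~\ref{thm:upper}. Sections~\ref{sec:weights} and~\ref{sec:invert} set up and solve a linear system, and Section~\ref{sec:algo} states the algorithm. Sections~\ref{sec:time} and~\ref{sec:error} bound its time and error. Section~\ref{sec:compare} compares the proof with earlier ones. Vectors and matrices below are indexed by $\rng$.

\subsection{Reweighting Clipped Histograms}\label{sec:weights}

Let $c_\ell$ be $\tilde h[\ell]$ clipped to $\rng$. It has the same value under both versions of the mechanism. Define
\begin{equation}\label{eq:g}
g[t]\doteq\frac{w[t]}{d}\,|\{\ell:c_\ell=t\}|,
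\qquad\text{where}\quad
w[t]\doteq\begin{cases}1-q,&t\in\{0,n\},\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
Let $A$ be the matrix with entries $A[t,s]\doteq q^{|t-s|}/\kappa$.

\begin{lemma}\label{lem:mean}
$\E g[t]=\E\tilde f[t]=(Af)[t]$ for every $t\in\rng$.
\end{lemma}

\begin{proof}
Consider an item $\ell$ with $h[\ell]=s$. Then $\Pr[s+Z_\ell=t]=A[t,s]$, and for $0<t<n$ this equals $\Pr[c_\ell=t]$. At the left endpoint,
\[
\Pr[c_\ell=0]=\sum_{j\ge0}\frac{q^{s+j}}{\kappa}=\frac{A[0,s]}{1-q},
\]
and the right endpoint is symmetric. Thus $w[t]\Pr[c_\ell=t]=A[t,s]$ for every $t$. Now average over the items.
\end{proof}

\subsection{Inverting the Noise}\label{sec:invert}

Let $T$ be the tridiagonal matrix with diagonal $(1,\,1+q^2,\dots,1+q^2,\,1)$ and with all entries next to the diagonal equal to $-q$.

\begin{lemma}\label{lem:inverse}
$A^{-1}=T/(1-q)^2$, and $\|A^{-1}v\|_p\le\kappa^2\|v\|_p$ for all $v$ and all $p\in[1,\infty]$.
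\end{lemma}

\begin{proof}
Fix $s$ and let $a[t]=q^{|t-s|}$. For $0<t<n$,
\[
(Ta)[t]=(1+q^2)\,a[t]-q\,a[t-1]-q\,a[t+1].
\]
If $t\ne s$, the two neighbors of $a[t]$ are $q\,a[t]$ and $a[t]/q$, so this is $0$. If $t=s$, it is $1-q^2$. Likewise $(Ta)[0]=a[0]-q\,a[1]$ is $0$ for $s>0$ and $1-q^2$ for $s=0$, and $t=n$ is symmetric. Hence $TA=\frac{1-q^2}{\kappa}I=(1-q)^2I$.

The triangle inequality over the three diagonals of $T$ gives
$\|Tv\|_p\le(1+q^2+2q)\|v\|_p=(1+q)^2\|v\|_p$.
\end{proof}

\subsection{Reconstruction Algorithm}\label{sec:algo}

Algorithm~\ref{alg} applies $A^{-1}$ to $g$ and then rounds. Its last two steps are the classical Euclidean projection onto the simplex \citep{HWC74}.

\begin{algorithm}[ht]
\caption{Profile Reconstruction}\label{alg}
{\bf Input:} $\tilde h$, $n$, $\eps$
\begin{algorithmic}[1]
\STATE Compute $g$ by \eqref{eq:g}
\STATE $u\leftarrow Tg/(1-q)^2$
\STATE $\tau\leftarrow\max_{1\le k\le n+1}(S_k-1)/k$, where $S_k$ is the sum of the $k$ largest entries of $u$
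\STATE {\bf return} $r$, where $r[t]=\max\{u[t]-\tau,0\}$
\end{algorithmic}
\end{algorithm}

The output is nonnegative. With $S_0=0$, its entries sum to $\max_{0\le k\le n+1}(S_k-k\tau)$. By the choice of $\tau$, every term in this maximum is at most $1$ and one term equals $1$. So $r$ is a probability vector.

\subsection{Time Analysis}\label{sec:time}

Step 1 takes $O(d+n)$ time. Steps 2 and 4 take $O(n)$ time, since $T$ is tridiagonal. Step 3 needs one sort and one pass of prefix sums. The total is $O(d+n\log n)$.

\subsection{Error Analysis}\label{sec:error}

Two lemmas remain, one for each end of the chain \eqref{eq:chain}. Write $m\doteq\E g$.

\begin{lemma}[Error from Noise]\label{lem:noise}
Each of the following holds with probability at least $1-\eta$:
\begin{align*}
\|g-m\|_p&\le\frac1{\sqrt d}\Big(\sum_{t=0}^n m[t]^{p/2}\Big)^{1/p}+\sqrt{\frac{2\ln(1/\eta)}d}\qquad(p=1,2),\\
\|g-m\|_\infty&\le\sqrt{\frac{2L}{\kappa d}}+\frac{2L}{3d}.
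\end{align*}
\end{lemma}

\begin{lemma}[Error from Rounding]\label{lem:round}
$\|r-f\|_p\le2\|u-f\|_p$ for all $p\in[1,\infty]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:mean} and~\ref{lem:inverse}, $u-f=A^{-1}(g-m)$. Lemmas~\ref{lem:round} and~\ref{lem:inverse} therefore give \eqref{eq:chain}. Now apply Lemma~\ref{lem:noise}, using $m[t]=\E\tilde f[t]$ for $p=1$ and $\sum_t m[t]\le1$ for $p=2$.
\end{proof}

\paragraph{Error from Noise.}
The two inequalities of the preliminaries are applied as in \citet{WP24}, but here no conditioning is involved.

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Each $g[t]$ is the average of the $d$ independent variables $w[t]\mathbf 1[c_\ell=t]\in[0,1]$. Such a variable has variance at most its mean, so $\Var g[t]\le m[t]/d$.

For $p=1,2$, Jensen's inequality gives
\[
\E\|g-m\|_p\le\Big(\sum_t\E\,|g[t]-m[t]|^p\Big)^{1/p}\le\Big(\sum_t(m[t]/d)^{p/2}\Big)^{1/p}.
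\]
Changing one $c_\ell$ moves $g$ by at most $2/d$ in $\ell_p$ norm. Fact~\ref{fact:mcd} with $b=2/d$ yields the first bound.

For $p=\infty$, note that $m[t]=(Af)[t]\le1/\kappa$. Apply Fact~\ref{fact:bern} to $d\,g[t]$ with $V=d/\kappa$. A union bound over the $n+1$ coordinates gives total failure probability at most $2(n+1)e^{-L}=\eta$.
\end{proof}

\paragraph{Error from Rounding.}
We show that the Euclidean projection is a nearest probability vector in every $\ell_p$ norm. This is an instance of a known property of minimum-norm points of base polyhedra \citep{Fuj05}, and it has a direct proof.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $1\le p<\infty$, and let $\psi$ be the right derivative of the convex function $x\mapsto|x|^p$. It is nondecreasing. For every $t$,
\[
|u[t]-f[t]|^p-|u[t]-r[t]|^p\ \ge\ \psi(u[t]-r[t])\,(r[t]-f[t])\ \ge\ \psi(\tau)\,(r[t]-f[t]).
\]
The first inequality is convexity. The second is an equality if $r[t]>0$, because then $u[t]-r[t]=\tau$. If $r[t]=0$, it holds because $u[t]\le\tau$ and $r[t]-f[t]\le0$.

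Sum over $t$. The right side sums to $0$, since $r$ and $f$ both sum to $1$. Hence $\|u-r\|_p\le\|u-f\|_p$, and letting $p\to\infty$ covers $p=\infty$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Comparison with Previous Approaches}\label{sec:compare}

The proof of \citet{WP24} works with truncated noise on a cycle. It has to condition on all noise values being small, compute the spectrum of a circulant matrix, and absorb the truncation error in two separate matrix norm estimates. On the interval $\rng$ the inverse is exact, and Lemma~\ref{lem:inverse} replaces all of this.

The estimator of \citet{HIPS26} also avoids the circulant matrix, and for $2\le t\le n-2$ our $u[t]$ is their estimator for the indicator of $t$. We claim no novelty for the inversion. Their estimator, however, takes unclipped input, and its values on $\rng$ need not be nonnegative or sum to $1$. To obtain the full result from it with the existing tools, one would still add the following from \citet{WP24}, besides concentration:
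\begin{itemize}
\item a randomized procedure that unfolds clipped counts, with a proof that it restores their distribution;
\item a correction, depending on $p$, that makes the entries sum to $1$;
\item a three-phase rounding procedure, analyzed separately for each norm.
\end{itemize}
Here two weights replace the first item, and one convexity inequality replaces the other two. The simplification over that route lies in these two replacements.

\paragraph{Failure probability near $1$.}
The $\ell_2$ bound of \citet{WP24} is printed as $O(\kappa^2\sqrt{\ln(1/\eta)/d})$, which vanishes as $\eta\to1$. Their proof gives the same additive $1/\sqrt d$ term as \eqref{eq:l2}, and no algorithm can drop it. To see this, fix $\eps$ and let $d$ be even. Give items $2j-1$ and $2j$ the counts $4j-3+b_j$ and $4j-b_j$, for independent uniform bits $b_j$, and let $n=d^2+d/2$ be the total count. Given $\tilde h$, the bits are independent, and each takes either value with probability at least $1/(1+e^{2\eps})$. For any output, one of the two values of $b_j$ causes squared error at least $1/d^2$ on the coordinates $4j-3,\dots,4j$. So the $\ell_2$ error is $\Omega_\eps(1/\sqrt d)$ with probability tending to $1$ as $d$ grows.

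\section{Lower Bound}

We recall the class of sketches to which Theorem~\ref{thm:lower} applies, and then prove the theorem.

\begin{definition}[Updatable Algorithm, \citealp{WP24}]
An algorithm $\cA$ is \emph{updatable} if there is a possibly randomized algorithm $\cU$ such that $\cU(\cA(h),h')$ is distributed as $\cA(h+h')$ whenever $h,h',h+h'\in\rng^d$.
\end{definition}

Applying random updates to a private state is an idea of \citet{MMNW11}. They combined it with decoding in the style of \citet{DN03} to prove square-root lower bounds for pan-private algorithms. Related two-party bounds are due to \citet{MMPRTV10} and \citet{HMST22}. In place of decoding we use two standard devices, resampling from the posterior and the fourth moment method \citep{Berger97}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x,y$ be independent and uniform in $\{0,1\}^d$, and let $Y=\cA(x)$. The number of entries of $x+y$ equal to $1$ is the Hamming distance $H(x,y)$. Put
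\[
a\doteq d\cdot\cR(\cU(Y,y))[1],\qquad \Delta\doteq\E\,|a-H(x,y)|.
\]
By updatability, $\Delta/d$ is the expected error of $\cR(\cA(h))$ in coordinate $1$, averaged over $h=x+y$. It suffices to bound $\Delta/d$ from below.

\emph{Resampling.}
Using only $Y$ and fresh randomness, draw $x'$ from the conditional distribution of $x$ given $Y$. Then $(x',y,a)$ has the same distribution as $(x,y,a)$. The triangle inequality gives
\[
2\Delta\ge\E|S|,\qquad\text{where}\quad S\doteq H(x,y)-H(x',y).
\]

\emph{Privacy.}
As $x'$ is computed from $\cA(x)$, the map $x\mapsto x'$ is $\eps$-DP. Fix $\ell$, and let $\bar v$ denote $v\in\{0,1\}^d$ with bit $\ell$ flipped. Then
\[
\Pr[x'_\ell=x_\ell\mid x=v]\le e^\eps\Pr[x'_\ell\ne x_\ell\mid x=\bar v].
\]
Averaging over $v$ shows that $\Pr[x'_\ell\ne x_\ell]\ge1/(1+e^\eps)$. Hence $k\doteq H(x,x')$ satisfies $\E k\ge d/(1+e^\eps)$.

\emph{Moments.}
The vector $y$ is independent of $(x,x')$. So, given $(x,x')$, the variable $S$ is a sum of $k$ independent uniform signs. Its second moment is $k$ and its fourth moment is at most $3k^2$. H\"older's inequality $\E S^2\le(\E|S|)^{2/3}(\E S^4)^{1/3}$, applied conditionally, gives
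\[
\E\big[\,|S|\ \big|\ x,x'\big]\ge\sqrt{k/3}\ge k/\sqrt{3d}.
\]
Combining the three steps,
\[
\frac\Delta d\ \ge\ \frac{\E k}{2d\sqrt{3d}}\ \ge\ \frac1{2(1+e^\eps)\sqrt{3d}}.\qedhere
\]
\end{proof}

The proof looks only at the coordinate $f[1]$, so the same lower bound holds in every $\ell_p$ norm.

\section*{Impact Statement}

The algorithm only post-processes data that has already been released privately, so it does not affect the privacy guarantee. A shorter algorithm and proof may make implementations easier to verify.

\end{document}
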